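# The Cost of Privacy under Arbitrary Structure: Efficient Algorithms and Minimax Lower Bounds for Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct one differentially private algorithm for generalized linear models (GLMs) whose parameter obeys an arbitrary constraint or penalty. If the structure has effective dimension $D$, measured by local Gaussian width, the squared error is $O(D/n)+\tilde O(D^2/(n^2\varepsilon^2))$. The ambient dimension does not appear, and $D$ need not be known. The algorithm accesses the structure only through polynomially many calls to a non-private optimizer, so it runs in polynomial time for every tractable convex structure. Its analysis rests on a notion of influence that is stable without smoothness or convexity. A score attack with a projected Gaussian prior shows that the rate is optimal, up to logarithmic factors, on every convex set whose local width is regular.

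## 1 Introduction

High-dimensional estimation is possible when the parameter has structure, such as sparsity, low rank or monotonicity. Without privacy, one theory covers all of these. A constraint or a penalty expresses the structure, and the resulting estimator has squared error of order $D/n$, where $D$ is a squared Gaussian width [2, 3, 12, 13, 25].

Efficient differentially private estimation has instead advanced one structure at a time. For GLMs, Cai, Wang and Zhang [11] obtained the rate
$$\frac Dn+\tilde O\Big(\frac{D^2}{n^2\varepsilon^2}\Big)\tag{1.1}$$
with $D=d$ for unstructured parameters and $D=s\log d$ for $s$-sparse ones. Their sparse algorithm selects coordinates one by one, and it relies on a single record having little effect on each coordinate. They asked how privacy interacts with other structures, naming group sparsity, approximate sparsity and low rank.

In this paper we show that (1.1) holds for every structure, and that attaining it is no harder, up to polynomial factors, than computing the non-private estimator.

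### 1.1 Our Contribution and Related Literature

**A private algorithm for every structure.** Take any compact parameter set, any continuous penalty and any Lipschitz loss of the linear predictor. Theorem 1 gives an $(\varepsilon,\delta)$-differentially private algorithm that makes polynomially many calls to a solver for the weighted, linearly tilted non-private problem. Theorem 2 shows that, for sub-Gaussian designs, its squared error is of order
$$\frac Dn+\frac{D^2\log^2(n/\delta)\log n}{n^2\varepsilon^2}.$$
Here $D$ is the effective dimension at the true parameter. The result includes linear, logistic and Poisson regression. To our knowledge, no earlier efficient algorithm attains (1.1) for general convex structure.

Earlier general methods either take exponential time or pay for the ambient dimension.

- Private hypothesis selection [9] has a cost governed by metric entropy, but it searches a cover.
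- Reductions from robust estimation [4, 19] need a robust estimator. Already for sparse vectors, efficient robust estimation appears to require quadratically more samples [6].
- The Gaussian width bounds of Talwar, Thakurta and Zhang [28] for general convex sets scale with the Euclidean Lipschitz constant of the loss. For isotropic designs this is of order $\sqrt d$.

Efficient methods with a cost in the intrinsic dimension exist for particular problems. These include $\ell_1$ balls [28], sparse regression and support recovery [11, 18, 21], and low-rank trace regression [30]. Chen, Sridharan and Steurer [14] obtain the stronger guarantee of pure privacy for block models, sparse means and several other problems, using a relaxation and a decoder suited to each.

Our algorithm follows a plan developed for means and least squares in [7, 8, 22]: down-weight influential records, test privately that few were affected [15], and add noise. The ladder of thresholds in our test comes from [7, 8]. Those analyses use explicit formulas for the effect of deleting a record, and a general constrained estimator has no such formula. We introduce two tools in their place. The first is an influence seminorm, modeled on relative form bounds in perturbation theory [20], which is stable for every objective. The second is a continuation scheme that keeps the weights of adjacent data sets close.

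We also use Gaussian smoothing of an optimal value [1] and projection after adding noise [26]. Access through a non-private optimization oracle is in the spirit of [24].

**Minimax lower bounds.** The score attack of [11] extends the fingerprinting method [10] to parametric models. In the sparse case, the prior in [11] is a Gaussian vector projected onto the sparse vectors. We carry this idea to an arbitrary convex set by inserting the Jacobian of the projection into the attack. Theorem 3 yields both terms of (1.1) in terms of Gaussian width.

### 1.2 Structure of the Paper

Section 2 sets up the problem. Section 3 presents the algorithm and Section 4 the lower bound. Section 5 works out examples, and Section 6 discusses limitations. The main results are proved in Section 7 and the auxiliary lemmas in the Appendix.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $Z$ for a $N(0,I_d)$ vector. The Gaussian width of a set is $W(S)=\mathbb E\sup_{v\in S}\langle Z,v\rangle$. For $a\in\mathbb R^m$, let $\|a\|_m^2=m^{-1}\sum_j a_j^2$. Throughout, $n\ge3$, $d\le e^n$, $0<\varepsilon\le1$, $0<\delta<1$, and
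$$\mathsf L=\log^2(n/\delta)\log n.$$

## 2 Problem Formulation

### 2.1 Structured Generalized Linear Models

We observe i.i.d. records $(y_i,x_i)$, $i\in[n]$, with $x_i\in\mathbb R^d$. In a GLM with known dispersion $c(\sigma)$,
$$f_{\beta^*}(y\mid x)=h(y,\sigma)\exp\Big(\frac{y\,x^\top\beta^*-\psi(x^\top\beta^*)}{c(\sigma)}\Big).\tag{2.1}$$
We take $\psi$ finite on $\mathbb R$ with $\psi''>0$.

A *structure* is a pair $(\Theta,P)$. Here $\Theta$ is a nonempty compact subset of $\{|\beta|\le R\}$ with $R\ge1$, and $P:\Theta\to\mathbb R$ is a continuous penalty, possibly zero. Neither has to be convex. Given a loss $\ell$, put
$$\ell_i(\beta)=\ell(x_i^\top\beta,y_i),\qquad \mathcal L_w=\sum_i w_i\ell_i .$$
We use three assumptions.

- **(G1)** $|\ell(u,y)-\ell(u',y)|\le|u-u'|$ for all $u,u',y$.
- **(G2)** $\beta^*\in\Theta$, and $\mathbb E[\ell_1(\beta)-\ell_1(\beta^*)]\ge\alpha|\beta-\beta^*|^2$ for all $\beta\in\Theta$, where $\alpha>0$.
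- **(D1)** $\|x_1^\top v\|_{\psi_2}\le K|v|$ for all $v$, for a known $K\ge1$.

Privacy will require only (G1). Accuracy will require all three, but not the model (2.1) itself. The next lemma, proved in Appendix A.1, shows that they cover every model of the form (2.1).

**Lemma 1.** *Assume (2.1), (D1), $\beta^*\in\Theta$ and $\mathbb E x_1x_1^\top\succeq\lambda_0I$ with $\lambda_0>0$. There is a convex loss, depending only on the exponential family, that satisfies (G1) and (G2). The constant $\alpha$ depends only on the family, $K$, $R$ and $\lambda_0$.*

For a continuous $F:\Theta\to\mathbb R$, let
$$V_F(v)=\min_{\beta\in\Theta}\{F(\beta)-\langle v,\beta\rangle\}.$$
An *oracle call* returns $V_F(v)$ for $F=\lambda P+\mathcal L_w$, where $\lambda\ge0$ and $w\in[0,1]^n$. It does so deterministically and to a requested additive accuracy. A *proximal call* minimizes $\frac12|\beta-v|^2+\lambda P(\beta)$ over $\Theta$, again to a requested accuracy.

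If $\Theta$, $P$ and $\ell(\cdot,y)$ are convex, both calls are convex programs. They are solvable in polynomial time under the usual separation and boundedness conditions [17]. We count real arithmetic operations and exact Gaussian and Laplace draws.

### 2.2 Differential Privacy

Two data sets are adjacent if they differ in one record.

**Definition 1** (see [16]). An algorithm $M$ is $(\varepsilon,\delta)$-differentially private if $\mathbb P(M(\mathbf X)\in E)\le e^\varepsilon\mathbb P(M(\mathbf X')\in E)+\delta$ for all adjacent $\mathbf X,\mathbf X'$ and all events $E$.

**Fact 1** ([16, Theorem A.1]). *Let $\varepsilon'<1$ and $s>|v-v'|\sqrt{2\log(1.25/\delta')}/\varepsilon'$. Then $N(v,s^2I)$ and $N(v',s^2I)$ satisfy the inequality of Definition 1 with parameters $(\varepsilon',\delta')$.*

**Fact 2** ([16, Theorem 3.23], rescaled). *Suppose each of the statistics $Q_0,Q_1,\dots$ changes by at most $2$ between adjacent data sets. Let $\nu\sim\mathrm{Lap}(8/\varepsilon)$ and $\nu_l\sim\mathrm{Lap}(16/\varepsilon)$ be independent, and fix $c$. Reporting the first $l$ with $Q_l+\nu_l\le c+\nu$, or that there is none, is $(\varepsilon/2,0)$-differentially private.*

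### 2.3 The Effective Dimension

**Definition 2.** For $r>0$, set
$$\xi_r(z)=\sup_{\beta\in\Theta}\frac{\langle z,\beta-\beta^*\rangle-P(\beta)+P(\beta^*)}{r\vee|\beta-\beta^*|},\qquad D_{\beta^*}(r)=\big(1\vee\mathbb E\,\xi_r(Z)\big)^2.$$

The function $\xi_r$ is nonnegative, convex and $1$-Lipschitz in $z$. It is nonincreasing in $r$.

This definition combines the usual non-private measures of complexity. If $\Theta$ is convex and $P=0$, then $\mathbb E\xi_r(Z)=W(\Theta\cap B(\beta^*,r))/r$. Its square is at most the statistical dimension [3] of the tangent cone at $\beta^*$. If $P$ is convex, then $\xi_r(z)\le\mathrm{dist}(z,\partial P(\beta^*))$.

## 3 A Differentially Private Algorithm for Structured GLMs

A typical covariate has norm $\sqrt d$, but it moves a structured estimator much less than this norm suggests. An adversarial covariate of the same norm can move it a long way. We need a computable quantity that separates the two and is itself stable when a record changes.

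Fix the parameters
$$k=\Big\lceil\frac{400\log(n/\delta)}{\varepsilon}\Big\rceil,\qquad\rho=\frac1{100k},\qquad m=100d+n^4,\qquad A=Kn\sqrt d,$$
$$T=\lceil2n\log(2RA/\rho)\rceil,\qquad b_t=(1+1/n)^{t-T}\quad(0\le t\le T).$$
Then $b_T=1$ and $b_0RA\le\rho/2$. All oracle calls are made with accuracy $\rho/20$.

### 3.1 The Influence Seminorm

Fix vectors $Z_1,\dots,Z_m\in\mathbb R^d$ and a scale $\tau\ge\sqrt n$. Put $\Gamma=\tau^2/n\ge1$. Each tilt of an objective $F$ has a gap function
$$g_j(\beta)=F(\beta)-\tau\langle Z_j,\beta\rangle-V_F(\tau Z_j)\ge0.$$

**Definition 3.** The *influence* $N_F(f)$ of a continuous $f:\Theta\to\mathbb R$ is the infimum of all $\lambda>0$ with the following property. There are $c\in\mathbb R$ and $a\in[0,\infty)^m$ with $\|a\|_m\le\Gamma$ such that
$$|f(\beta)-c|\le\lambda\,(g_j(\beta)+a_j)\qquad\text{for all }\beta\in\Theta,\ j\in[m].\tag{3.1}$$
For a vector $x$, we write $N_F(x)$ for the influence of $\beta\mapsto x^\top\beta$.

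Thus $f$ has small influence if it is nearly constant across the approximate minimizers of the tilted problems. For $F=n|\beta|^2/2$ on a large ball, with Gaussian tilts, $N_F(x)$ is of order $|x|/\tau$.

**Lemma 2.**

*(a) $N_F$ is a seminorm. Under (G1), $N_F(\ell_i)\le N_F(x_i)\le R|x_i|$.*

*(b) If $N_F(f)=\eta\le1/4$, then*
$$e^{-3\eta}N_F\le N_{F+f}\le e^{3\eta}N_F,\qquad\min_c\big\|\big(V_{F+f}(\tau Z_j)-V_F(\tau Z_j)-c\big)_j\big\|_m\le\eta\Gamma.$$

Lemma 2 is proved in Section 7.1. Part (b) replaces the deletion formulas of least squares: a perturbation of small influence changes all influences by a small factor. It holds for every $F$ and $\Theta$.

**Lemma 3.** *Let $F=4\tau P+\mathcal L_w$, $|x|\le A$ and $b\in[b_0,1]$. Put $\bar u=\max\{1/2,\ bN_F(x)/\rho\}$. A number $u\in[\bar u,e^\rho\bar u]$ can be computed deterministically with $O(m\log(kT))$ oracle calls.*

Lemma 3 is proved in Appendix A.2.

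### 3.2 Stable Reweighting

Influences cannot simply be measured at the full objective. One bad record may move that objective so far that many ordinary records look influential. We therefore raise all weights slowly from near zero, and cap each record as soon as its influence reaches $\rho$.

> **Algorithm 1: Stable reweighting at scale $\tau$**
>
> **Input:** records with $|x_i|\le A$, and vectors $Z_1,\dots,Z_m$.
>
> Set $w_i^0=b_0$, and write $F_t=4\tau P+\mathcal L_{w^t}$. For $t=0,\dots,T-1$:
>
> 1. For each $i$, compute $u_i^t$ by Lemma 3 with $(F,b,x)=(F_t,b_t,x_i)$.
> 2. Set $q_t=k\wedge\min_{s\in\{0,\dots,k-1\}}\big(s+\#\{i:u_i^t>e^{13\rho(s-k)}\}\big)$. If $q_t=k$, stop and return $Q=k$.
> 3. Set $w_i^{t+1}=b_{t+1}/(1\vee u_i^t)$.
>
> **Output:** $Q=\max_tq_t$ and $F_T$.

If $q_t<k$, then fewer than $k$ records have $u_i^t>1$. In particular, if $Q<k$, then fewer than $k$ of the final weights differ from $1$.

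**Lemma 4.** *Assume (G1). On adjacent data sets, with the same $\tau$ and $Z_1,\dots,Z_m$, the outputs satisfy $|Q-Q'|\le2$. If $Q,Q'<k$, then also $N_{F_T}(F_T'-F_T)\le4\rho$.*

Lemma 4 is proved in Section 7.1.

### 3.3 The Private Estimator

Lemmas 2 and 4 show that optimal *values* are stable, although minimizers may jump. We therefore recover the estimate from the values. The gradient of $-V_F$ is the minimizer, so regressing the values on the tilts gives a smoothed minimizer.

Let $\tau_0=C_0K(\sqrt n+k\sqrt{\log n})$, where $C_0\ge1$ is the absolute constant from Lemma 6 below.

> **Algorithm 2: Private structured regression**
>
> 1. Replace each $x_i$ with $|x_i|>A$ by $0$. Draw independent $Z_0,Z_1,\dots,Z_m\sim N(0,I)$. Abort if the empirical covariance of $Z_1,\dots,Z_m$ has an eigenvalue below $1/4$.
> 2. For $l=0,\dots,\lceil\log_2n\rceil$, run Algorithm 1 at scale $2^l\tau_0$ to obtain $Q_l$.
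> 3. Select $l$ as in Fact 2 with $c=k/2$. Abort if none is selected or if $Q_l=k$. Let $\tau$ and $F_T$ be those of the selected run.
> 4. Regress $-V_{F_T}(\tau Z_j)/\tau$ on $Z_j$, $j\in[m]$, by least squares with an intercept. Let $\bar\beta$ be the slope.
> 5. Put $\tilde\beta=\bar\beta+(\tau/n)Z_0$.
>
> **Output:** a minimizer $\hat\beta$ of $\frac12|\beta-\tilde\beta|^2+(\tau/n)P(\beta)$ over $\Theta$, to accuracy $1/n$. On aborting, output a fixed point of $\Theta$.

**Theorem 1.** *Under (G1), for every structure $(\Theta,P)$, Algorithm 2 is $(\varepsilon,\delta)$-differentially private. It makes at most one proximal call. Its oracle calls and other operations are polynomial in number in $n$, $d$, $k$ and $\log(KR)$.*

**Theorem 2.** *Assume (G1), (G2) and (D1). Let $r>0$ and $D\ge D_{\beta^*}(r)$ satisfy*
$$r^2\ \ge\ \frac Dn+\frac{\mathsf L D^2}{n^2\varepsilon^2}.\tag{3.2}$$
*There is a constant $C$, depending only on $\alpha$, $K$ and $R$, such that the output of Algorithm 2 satisfies*
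$$\mathbb P\big(|\hat\beta-\beta^*|>Cr\big)\le C/n+Ce^{-D},\qquad\mathbb E|\hat\beta-\beta^*|^2\le Cr^2.$$

The theorems are proved in Sections 7.1 and 7.2. The first term of (3.2) carries no logarithmic factor. The algorithm is not given $r$, $D$ or $\alpha$, so it adapts to the local geometry at $\beta^*$.

## 4 Privacy-constrained Minimax Lower Bounds

### 4.1 The Projected Score Attack

Let $\mathcal C\subseteq\{|\beta|\le R\}$ be compact and convex, with diameter $\Delta>0$. Define
$$D_{\mathcal C}=\frac{W(\mathcal C)^2}{\Delta^2},\qquad\omega_{\mathcal C}(r)=W\big((\mathcal C-\mathcal C)\cap B(0,r)\big).$$
Considering two points at distance $\Delta$ shows that $D_{\mathcal C}\ge1/(2\pi)$.

We draw $\beta$ by projecting a Gaussian vector onto $\mathcal C$, and let $J$ be the Jacobian of the projection at that vector. If $S_i$ is the score of record $i$, the attack on an estimator $M$ is
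$$\mathcal A_i=\langle M-\beta,\ JS_i\rangle.$$
The matrix $J$ confines the attack to the directions in which the prior can move.

**Theorem 3.** *In model (2.1), suppose that the Fisher information of one record is at most $B^2I$ on a neighborhood of $\mathcal C$. Let $\delta\le1/(81BRn)$, and let $r>0$ satisfy $\omega_{\mathcal C}(r)\le W(\mathcal C)/10$. Then every $(\varepsilon,\delta)$-differentially private $M$ has*
$$\sup_{\beta\in\mathcal C}\mathbb E_\beta|M-\beta|^2\ \ge\ r^2\wedge\Big(\frac{D_{\mathcal C}}{16B^2n}\vee\frac{D_{\mathcal C}^2}{256B^2n^2\varepsilon^2}\Big).$$

Theorem 3 is proved in Section 7.3. Under (D1), the information bound holds with a dimension-free $B$ in linear, logistic and Poisson regression.

### 4.2 Optimality of the Algorithm

Let $\Theta$ be convex with more than one point, let $P=0$, and fix $\beta^\circ\in\Theta$. Let $r_*$ solve
$$r_*^2=\frac{D_{\beta^\circ}(r_*)}n+\frac{D_{\beta^\circ}(r_*)^2}{n^2\varepsilon^2},$$
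and put $\mathcal C=\Theta\cap B(\beta^\circ,r_*)$. We call the local width *regular* if $\omega_{\mathcal C}(ar_*)\le W(\mathcal C)/10$ for a constant $a>0$. This says that the width of $\mathcal C$ does not come mostly from much finer scales.

**Corollary 1.** *Assume the conditions on the design in Lemma 1, and those on the information and $\delta$ in Theorem 3. If the local width is regular, then*
$$r_*^2\ \lesssim\ \inf_{M}\sup_{\beta\in\mathcal C}\mathbb E_\beta|M-\beta|^2\ \lesssim\ \mathsf L\,r_*^2,$$
*where $M$ ranges over $(\varepsilon,\delta)$-differentially private estimators. Algorithm 2, run on $\Theta$, attains the upper bound.*

*Proof.* We have $\Delta\le2r_*$ and $D_{\mathcal C}\ge1/(2\pi)$, so $D_{\mathcal C}\ge D_{\beta^\circ}(r_*)/(2\pi)$. Theorem 3 with $r=ar_*$ gives the lower bound. By Lemma 5(b) below, $D_\beta(r_*)\le9D_{\beta^\circ}(r_*)$ for all $\beta\in\mathcal C$. Theorem 2 with $r=9\sqrt{\mathsf L}\,r_*$ gives the upper bound. ∎

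An $s$-dimensional cube has $D_{\mathcal C}=s/(2\pi)$ and $\omega_{\mathcal C}(r)\le r\sqrt s$. Theorem 3 therefore applies to it with $r=\Delta/26$. Hence any parameter class containing such a cube has private minimax risk at least of order
$$\Delta^2\wedge\Big(\frac sn+\frac{s^2}{n^2\varepsilon^2}\Big).\tag{4.1}$$

## 5 Examples

A new structure needs no new privacy analysis, only a bound on $D$. The following standard bounds are proved in Appendix A.3.

**Lemma 5.**

*(a) If $P=0$, then $D_{\beta^*}(r)\le1\vee W(\Theta)^2/r^2$.*

*(b) If $P=0$, $\beta^\circ\in\Theta$ and $|\beta^\circ-\beta^*|\le r$, then $D_{\beta^*}(r)\le9D_{\beta^\circ}(r)$.*

*(c) Let $P=\lambda\|\cdot\|$ for a norm with dual unit ball $B_*$. Suppose that $\|\beta^*+h\|-\|\beta^*\|\ge\|h\|-S|h|-a$ for all $h$, where $S,a\ge0$. Then*
$$\mathbb E\xi_r(Z)\le\mathbb E\,\mathrm{dist}(Z,\lambda B_*)+\lambda(S+a/r).$$

Statements of optimality below are under the model conditions of Corollary 1.

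**Any convex set.** Let $P=0$ and $W=W(\Theta)\vee1$. Part (a) gives the squared error
$$\frac W{\sqrt n}+\Big(\frac{\mathsf LW^4}{n^2\varepsilon^2}\Big)^{1/3}.$$
Thus $\tilde O(W^2/\varepsilon)$ records suffice for any constant accuracy. This applies, for example, to any polytope or spectrahedron with an efficient separation oracle.

**Group sparsity.** Suppose that $s$ of $G$ groups of size $g$ are active. Let $\Theta$ be a ball, and use the group norm with $\lambda=\sqrt g+\sqrt{2\log G}$. Gaussian concentration gives $\mathbb E\,\mathrm{dist}^2(Z,\lambda B_*)\le2$. Part (c) with $S=2\sqrt s$ and $a=0$ gives $D\lesssim s(g+\log G)$. The class contains a cube of dimension $sg$ and diameter $1$, so (4.1) matches up to logarithms. The case $g=1$ is the sparse model of [11], now with $s$ unknown.

**Low rank.** For $d_1\times d_2$ matrices of rank at most $s$, use the nuclear norm with $\lambda=2(\sqrt{d_1}+\sqrt{d_2})$. The expected distance is again $O(1)$. Part (c) with $S=2\sqrt{2s}$ gives $D\lesssim s(d_1+d_2)$. A cube of dimension $s(d_1\vee d_2)$ gives the matching lower bound. No condition on the nonzero singular values is needed.

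**Approximate sparsity.** Let $\sum_j|\beta_j^*|^q\le R_q$ with $0<q\le1$, and use $P=\sqrt{2\log d}\,\|\cdot\|_1$. Put
$$t=n^{-1/2}\vee\big(R_q/(n\varepsilon)^2\big)^{1/(2+q)},\qquad s=R_qt^{-q},$$
and suppose that $1\le s\le d\wedge t^{-2}$. Splitting the coordinates at magnitude $t$ gives part (c) with $S=2\sqrt s$ and $a=2st$. So $D_{\beta^*}(t\sqrt s)\lesssim s\log(ed)$. The class contains the cube $[0,t]^{\lfloor s\rfloor}$. Up to logarithms, the minimax risk is therefore
$$R_q\,n^{-(2-q)/2}+R_q^{4/(2+q)}(n\varepsilon)^{-2(2-q)/(2+q)}.$$

**Monotone coefficients.** Let $\Theta=\{-d^{-1/2}\le\beta_1\le\dots\le\beta_d\le d^{-1/2}\}$ and $P=0$. At a vector with $s$ constant pieces, the tangent cone has statistical dimension at most $s\log(ed/s)$ [5]. Algorithm 2 attains (1.1) with this $D$, without knowing $s$.

Every vector in $\Theta$ lies within $2/s$ of one with at most $s+1$ pieces, so part (b) applies. Conversely, varying the levels of $s$ equal blocks over disjoint intervals gives a cube with diameter of order $1/s$. Take $s=\lceil n^{1/3}\wedge(n\varepsilon)^{1/2}\rceil$. If $n\varepsilon\ge1$ and $d\ge s$, the minimax risk is $n^{-2/3}+(n\varepsilon)^{-1}$ up to logarithms, and the same algorithm attains it.

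**Non-convex sets and unknown links.** Let $x\sim N(0,I)$, $|y|\le1$ and $\mathbb E[y\mid x]=f(x^\top\beta^*)$ with $f$ unknown. Let $\Theta$ be any compact subset of the unit sphere. The linear loss $\ell(u,y)=-yu$ of [27] satisfies (G2) with $2\alpha=\mathbb E[y\,x^\top\beta^*]$, provided this is positive.

With $P=0$, every call is a linear optimization over $\Theta$. If $\Theta$ lies in a union of $N$ subspaces of dimension $s$, then $D\lesssim s+\log N$. Dynamic programming then gives polynomial-time private estimators for tree-sparse and piecewise constant parameters.

## 6 Discussion

The Gaussian width that controls a structured estimator also controls the cost of making it private, and the same optimization problem suffices to compute both versions.

The results have limits. The polynomial in Theorem 1 is large, and we make no claim of practicality. Privacy relies on the oracle meeting its stated accuracy, so a heuristic solver cannot be substituted. The constants depend on the radius $R$ and the curvature $\alpha$.

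A factor $\mathsf L$ separates the bounds in Corollary 1. That corollary also assumes regular width. Some such condition is to be expected, since constrained least squares can be far from minimax even without privacy [13]. We do not know whether a reduction of this generality exists for pure privacy or for heavy-tailed designs.

## 7 Proofs

### 7.1 Proof of Theorem 1

**Proof of Lemma 2.** (a) Homogeneity is clear. Suppose (3.1) holds for $f$ with $(\lambda,c,a)$ and for $f'$ with $(\lambda',c',a')$. Then it holds for $f+f'$ with $\lambda+\lambda'$, $c+c'$ and $(\lambda a+\lambda'a')/(\lambda+\lambda')$.

The bound $N_F(\ell_i)\le N_F(x_i)$ follows from $|\ell_i(\beta)-\ell(c,y_i)|\le|x_i^\top\beta-c|$. Taking $c=0$ and $a_j=\Gamma\ge1$ gives $N_F(x)\le R|x|$.

(b) By a limiting argument, we may assume that $|f-c|\le\eta(g_j+a_j)$ with $\|a\|_m\le\Gamma$ and $\eta\le1/3$. Put
$$\mu_j=\min_\Theta(g_j+f-c)=V_{F+f}(\tau Z_j)-V_F(\tau Z_j)-c.$$
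Since $g_j+f-c\ge(1-\eta)g_j-\eta a_j$, we have $\mu_j\ge-\eta a_j$. Evaluating at a zero of $g_j$ gives $\mu_j\le\eta a_j$. This proves the claim about values.

The gap functions of $F+f$ are $g_j'=g_j+f-c-\mu_j$. Hence
$$(1-\eta)g_j-2\eta a_j\le g_j'\le(1+\eta)g_j+2\eta a_j.$$
For any nonnegative $a'$ with $\|a'\|_m\le\Gamma$, it follows that
$$g_j+a_j'\le\frac{1+\eta}{1-\eta}\Big(g_j'+\frac{2\eta a_j+(1-\eta)a_j'}{1+\eta}\Big),\qquad g_j'+a_j'\le(1+2\eta)\Big(g_j+\frac{2\eta a_j+a_j'}{1+2\eta}\Big).$$
Both new offsets have norm at most $\Gamma$, and both factors are at most $e^{3\eta}$. ∎

**Proof of Lemma 4.** Write $N_t=N_{F_t}$ and $v_i^t=1\vee u_i^t$, with $v_i^{-1}=1$. Then
$$w_i^t=b_t/v_i^{t-1},\qquad N_t(\ell_i)\le\rho v_i^t/b_t.\tag{7.1}$$
Since $b_0RA\le\rho/2$, we also have $v_i^0=1$.

*Step 1: one run moves slowly.* We claim that $\eta_t:=N_t(F_{t+1}-F_t)\le1/20$ whenever $q_0,\dots,q_t<k$. By (7.1),
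$$\eta_t\le\rho\sum_i\Big|1+\frac1n-\frac{v_i^t}{v_i^{t-1}}\Big|\le\rho+\rho\sum_i\Big|1-\frac{v_i^t}{v_i^{t-1}}\Big|.$$
The last sum vanishes for $t=0$. For $t\ge1$ it has fewer than $2k$ nonzero terms. By induction and Lemmas 2(b) and 3,
$$|\log(v_i^t/v_i^{t-1})|\le3\eta_{t-1}+\rho+1/n<1.$$
Each term is therefore at most $2$, and $\eta_t\le\rho+4k\rho\le1/20$.

*Step 2: adjacent runs stay close.* Let the data sets differ in record $n$, and mark the second run with primes. We claim that $e_t:=N_t(F_t'-F_t)\le4\rho$ as long as neither run has stopped before time $t$. Initially $e_0\le2b_0RA\le\rho$.

Suppose $e_t\le4\rho$. Lemmas 2(b) and 3 give
$$|\log u_i^t-\log u_i'^{\,t}|\le13\rho\qquad(i<n).\tag{7.2}$$
Suppose also that $q_t,q_t'<k$. Then the new weights differ at fewer than $2k$ indices $i<n$. At each of them, (7.1) and (7.2) give
$$|w_i^{t+1}-w_i'^{\,t+1}|\,N_t(\ell_i)\le(1+\tfrac1n)\rho\,(e^{13\rho}-1)\le(1+\tfrac1n)\,14\rho^2.$$
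The two versions of record $n$ contribute
$$w_n^{t+1}N_t(\ell_n)+w_n'^{\,t+1}N_t(\ell_n')\le(1+\tfrac1n)\rho\,(1+e^{12\rho}).$$
By Step 1, $N_{t+1}\le e^{3/20}N_t$. Therefore
$$e_{t+1}\le e^{3/20}\cdot\tfrac43\,(0.28+2.13)\rho<4\rho.$$

*Step 3: the scores are close.* By (7.2), a record $i<n$ above threshold $s+1$ in one run is above threshold $s$ in the other. Raising the index $s$ by one costs $1$, and record $n$ costs at most $1$. If the minimizing index is $k-1$, use the cap $k$ instead. Hence $|q_t-q_t'|\le2$ up to and including the first time either run stops.

If one run stops, it has $Q=k$ and the other has $Q\ge k-2$. If neither stops, the maxima differ by at most $2$, and Step 2 gives $e_T\le4\rho$. ∎

**Proof of Theorem 1.** The truncation in step 1 preserves adjacency. Condition on $Z_1,\dots,Z_m$, which are independent of the data. We may assume that their empirical covariance $\hat\Sigma$ passes the test.

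The least squares slope $\gamma$ of any response vector $f$ satisfies $\gamma^\top\hat\Sigma\gamma\le\min_c\|f-c\|_m^2$. So
$$|\gamma|\le2\min_c\|f-c\|_m.\tag{7.3}$$

Fix adjacent $\mathbf X,\mathbf X'$, and call a level $l$ *safe* if $Q_l(\mathbf X)<3k/4$. At a safe level, Lemma 4 shows that both runs finish. By Lemmas 4 and 2(b), their computed value vectors differ by at most $5\rho\Gamma$ in $\|\cdot\|_m$, modulo constants. Here the oracle error is included. Then (7.3) gives
$$|\bar\beta-\bar\beta'|\le\frac{10\rho\Gamma}\tau=\frac1{10k}\cdot\frac\tau n.$$
By Fact 1, the two output laws given a safe level satisfy the privacy inequality with $(\varepsilon/2,\delta/2)$. If no level is selected, they coincide.

Each Laplace variable has magnitude at least $k/8$ with probability at most $(\delta/n)^3$. So, except with probability at most $\delta/(2n)$, all of them are smaller than $k/8$ in magnitude. In that case any selected level is safe.

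Let $p_l,p_l'$ be the selection probabilities. By Fact 2 and Lemma 4, $p_l\le e^{\varepsilon/2}p_l'$. Summing over the safe levels and the empty selection gives
$$\mathbb P(M(\mathbf X)\in E)\le\frac\delta2+\sum_lp_l\Big(e^{\varepsilon/2}\,\mathbb P(M(\mathbf X')\in E\mid l)+\frac\delta2\Big)\le e^\varepsilon\,\mathbb P(M(\mathbf X')\in E)+\delta.$$

Finally, there are $O(nT\log n)$ uses of Lemma 3, one regression and one proximal call. ∎

### 7.2 Proof of Theorem 2

We use Gaussian concentration, the Gaussian Poincaré inequality, and Talagrand's comparison theorem in the following form.

**Fact 3** ([29, Theorems 8.5.5 and 8.6.1]). *Suppose $\|X^\top v\|_{\psi_2}\le K|v|$ for all $v$, and let $S$ be bounded. There is an absolute constant $C$ such that, for $u\ge0$, with probability at least $1-2e^{-u^2}$,*
$$\sup_{v\in S}|X^\top v|\le CK\Big(\mathbb E\sup_{v\in S}|Z^\top v|+u\sup_{v\in S}|v|\Big).$$

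Replacing $r$ by $401r$, we may assume that
$$nr/\sqrt D\ \ge\ \sqrt n\vee k\sqrt{D\log n}.\tag{7.4}$$
The error never exceeds $2R$. We may therefore assume that $r$ is below a small constant and that $n$ is large. In particular $k\le n$ and $T\le n^3$.

By Markov's inequality, some record is truncated with probability at most $1/n$. We analyze the untruncated data and add this to the failure probability.

For $\beta\in\Theta$, write
$$h=\beta-\beta^*,\qquad[h]=r\vee|h|,\qquad p=P(\beta)-P(\beta^*),\qquad\chi=p+2\sqrt D\,[h].$$
Let $\xi=\xi_r$ and $\zeta=1+\xi/\sqrt D$. By concentration, $\mathbb E\zeta(Z)^4$ is bounded by an absolute constant. Jensen's inequality gives $-p\le\xi(0)[h]\le\sqrt D[h]$. Consequently
$$\chi\ge\sqrt D\,[h],\qquad\langle z,h\rangle\le p+\xi(z)[h]\le\chi+\xi(z)[h].\tag{7.5}$$

Let $\mathcal W$ be the set of $w\in[0,1]^n$ with at most $k$ coordinates different from $1$. The next lemma is a non-private estimate, proved in Appendix A.4.

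**Lemma 6.** *If $C_0$ is a sufficiently large absolute constant, there is $C_2=C_2(\alpha,K)$ such that, with probability at least $1-e^{-D}-2/n$, every $w\in\mathcal W$ satisfies*
$$\mathcal L_w(\beta)-\mathcal L_w(\beta^*)\ge\tfrac\alpha2n[h]^2-C_2nr^2-\tau_0\chi\qquad\text{for all }\beta\in\Theta.\tag{7.6}$$

**Step 1: tilted minimizers.** Suppose that $w$ satisfies (7.6). Let $\tau\ge\tau_0$, $\tau\le s\le2\tau$ and $0<b\le1$, and put $\bar r=r\vee(\tau\sqrt D/n)$. Let $\beta$ minimize $4\tau P+b\mathcal L_w-s\langle z,\cdot\rangle$.

Compare $\beta$ with $\beta^*$, and use (7.5), (7.6) and $p=\chi-2\sqrt D[h]$. This gives
$$\tau\chi+\tfrac\alpha2bn[h]^2\le bC_2nr^2+8\tau\sqrt D\,\zeta(z)[h].$$
Dividing by $[h]\ge r$ yields
$$[h]\le C\zeta(z)\,\bar r/b.\tag{7.7}$$
If $\tau\sqrt D/n\ge r$, the same inequality gives $\chi\le C_2\sqrt Dr+8\sqrt D\zeta(z)[h]$. By (7.5), in that case
$$\langle z,h\rangle\le C\zeta(z)^2\sqrt D\,\bar r/b.\tag{7.8}$$
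These constants depend only on $\alpha$ and $K$. The minimizer is unique for almost every $z$, because the optimal value is Lipschitz and hence almost everywhere differentiable in $z$.

**Step 2: ordinary records have small influence.** Let $\kappa_0=C_3k\sqrt{\log n}$. Let $\tau^*$ be a scale of the grid with
$$C_1nr/\sqrt D\le\tau^*\le2C_1nr/\sqrt D.$$
We will choose $C_3$ large first, and then $C_1\ge C_3\vee2C_0K$ large. Such a scale exists by (7.4), since $r$ is small. In this step $\tau=\tau^*$, so $\bar r=\tau\sqrt D/n$. By (7.4),
$$\vartheta:=\kappa_0\sqrt D/\tau\le C_3/C_1\le1.$$

Fix $i$ and $b=b_t$, and let $F=4\tau P+b\sum_{i'\ne i}\ell_{i'}$. Condition on the other records, and suppose that the weight vector omitting record $i$ satisfies (7.6). This event does not involve record $i$, and it contains the event of Lemma 6.

We first bound the influence of a Gaussian direction. Define
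$$U(z,x)=\sup_{\beta\in\Theta}\big\{|x^\top h|-\big(F(\beta)-\tau\langle z,\beta\rangle-V_F(\tau z)\big)\big\}\ge0.$$
Let $\kappa=b\kappa_0\le\tau$, and let $G\sim N(0,I)$ be independent of $Z$. Then $U(Z,\kappa G)$ is the larger of two identically distributed suprema, one for each sign of $G^\top h$.

The supremum with the plus sign is attained at the minimizer of $F-\langle\tau Z+\kappa G,\cdot\rangle$. The gap is nonnegative, so this supremum is at most $\kappa G^\top h$, evaluated at that minimizer. With $s=\sqrt{\tau^2+\kappa^2}$, write
$$\tau Z+\kappa G=s\tilde Z,\qquad G=(\kappa/s)\tilde Z+(\tau/s)G',$$
where $\tilde Z$ and $G'$ are independent standard Gaussian vectors. The minimizer depends only on $\tilde Z$, and
$$\kappa G^\top h\le(\kappa^2/\tau)\langle\tilde Z,h\rangle_++\kappa|G'^\top h|.$$
By (7.7), (7.8) and independence,
$$\|U(Z,\kappa G)\|_{L^2}\le C\Big(\frac{\kappa^2\sqrt D}\tau+\kappa\Big)\frac{\bar r}b\le C(\vartheta^2+\vartheta)\Gamma\le\frac\Gamma2,$$
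provided $C_1/C_3$ is large enough.

Next we pass to the sampled tilts. Let
$$\Psi=\Big(\frac1m\sum_j\mathbb E_GU(Z_j,\kappa G)^2\Big)^{1/2}.$$
As a function of $(Z_1,\dots,Z_m)$, $\Psi$ is $2R\tau/\sqrt m$-Lipschitz, and its mean is at most $\Gamma/2$. Since $\Gamma^2/\tau^2\ge1/n$, we have $\Psi\le\Gamma$ except with probability at most $\exp(-n^3/(32R^2))$.

Taking $c=x^\top\beta^*$ in (3.1) shows that
$$N_F(x)\le1\vee\frac{\|(U(Z_j,x))_j\|_m}{\Gamma}.$$
Thus $\Psi\le\Gamma$ implies $\mathbb E_GN_F(G)\le2/\kappa$.

Finally we replace $G$ by $x_i$. On $\mathbb R^d$, the seminorm $N_F$ is the support function of a symmetric compact set. That set has radius at most $\sqrt{\pi/2}\,\mathbb E_GN_F(G)$, and it is independent of $x_i$. By Fact 3, except with probability at most $2n^{-6}$,
$$bN_F(x_i)\le CK\sqrt{\log n}/\kappa_0\le\rho/4,$$
if $C_3$ is a large multiple of $K$. Lemma 2 then allows us to restore record $i$, giving $bN_{F+b\ell_i}(x_i)\le\rho/2$.

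Take a union bound over the at most $n^4$ pairs $(i,t)$. On the resulting event, induction on $t$ gives $w_i^t=b_t$ and $u_i^t\le e^\rho/2<e^{-13\rho k}$ for all $i$ and $t$. Hence $Q=0$ at scale $\tau^*$.

The covariance test fails with probability at most $e^{-cm}$, because $m\ge100d$. Combine this with the bound on the Laplace variables in Section 7.1. Except with probability at most $e^{-D}+C/n$, the algorithm does not abort, it selects some $\tau\le\tau^*$, and its final weights lie in $\mathcal W$. For such a scale, $\bar r\le2C_1r$.

**Step 3: the regression slope.** The final weights may depend on the tilts, so we argue uniformly over $\mathcal W$. Condition on data that satisfy the conclusion of Lemma 6 and $\max_i|x_i|\le A$. For a scale $\tau\le\tau^*$ and $w\in\mathcal W$, put
$$H_w(z)=-V_{4\tau P+\mathcal L_w}(\tau z)/\tau-\langle z,\beta^*\rangle.$$
This function is $2R$-Lipschitz. Almost everywhere, its gradient is the error $h$ of the tilted minimizer. The Poincaré inequality and (7.7) give $\mathrm{Var}\,H_w(Z)\le Cr^2$.

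By Gaussian concentration and $r^2\ge1/n$,
$$\big\|\big(H_w(Z_j)-\mathbb EH_w(Z)\big)_j\big\|_m\le Cr$$
except with probability at most $\exp(-n^3/(8R^2))$.

Round each weight up to a multiple of $1/\lceil nRA\rceil$. This keeps $w$ in $\mathcal W$. Modulo constants, it changes $\mathcal L_w$ by at most $1$, and therefore changes $H_w$ by at most $1/\tau\le r$. For large $n$ there are at most $e^{n^2}$ rounded vectors.

A union bound over these vectors and the scales, followed by (7.3), gives $|\bar\beta-\beta^*|\le Cr$. The additional failure probability is at most $1/n$. The oracle errors contribute at most $1/\tau\le r$.

**Step 4: the proximal step.** Now let $h=\hat\beta-\beta^*$. Comparing $\hat\beta$ with $\beta^*$ in the proximal objective gives
$$\tfrac12|h|^2\le\langle\bar\beta-\beta^*,h\rangle+\frac\tau n\big(\langle Z_0,h\rangle-p\big)+\frac1n\le\Big(Cr+\frac\tau n\xi(Z_0)\Big)[h].$$
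With probability at least $1-e^{-2D}$, we have $\xi(Z_0)\le3\sqrt D$. Since $\tau\sqrt D/n\le2C_1r$, this gives $|h|\le Cr$ and proves the probability bound.

For $t\ge1$, the pair $(tr,tD)$ also satisfies the hypotheses of the theorem. Hence $\mathbb P(|h|>Ctr)\le C/n+Ce^{-t}$. Integrating this bound, with $|h|\le2R$ and $1/n\le r^2$, gives the bound in expectation. ∎

### 7.3 Proof of Theorem 3

Write $W=W(\mathcal C)$, $D=D_{\mathcal C}$ and $\omega=\omega_{\mathcal C}(r)$. Let $\Pi$ be the projection onto $\mathcal C$. Replacing $M$ by $\Pi M$, we may assume that $M\in\mathcal C$.

Fix $\beta_0\in\mathcal C$, put $s=\Delta^2/W$, and use the prior $\beta=\Pi(\beta_0+sZ)$. Let $\mathcal R$ be the Bayes risk. We may assume that $\mathcal R\le r^2$.

**Step 1: the prior.** The point $\beta$ maximizes $\langle Z,u-\beta_0\rangle-|u-\beta_0|^2/(2s)$ over $u\in\mathcal C$. Since $\Delta^2/(2s)=W/2$,
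$$W/2\le\mathbb E\langle Z,\beta\rangle\le W.$$
The map $\Pi$ is $1$-Lipschitz and is the gradient of a convex function. Its Jacobian $J$ at $\beta_0+sZ$ is therefore almost surely symmetric, with $0\preceq J\preceq I$. By Stein's lemma,
$$\mathbb E\|J\|_F^2\le\mathbb E\operatorname{tr}J=\mathbb E\langle Z,\beta\rangle/s\le D.\tag{7.9}$$

**Step 2: lower bounding the attack.** Let $\Omega$ be the support function of $(\mathcal C-\mathcal C)\cap B(0,r)$. The hypothesis $\omega\le W/10$ forces $r<\Delta$, so $\omega\ge r\sqrt{2/\pi}$. Since $\Omega$ is $r$-Lipschitz,
$$\mathbb E\,\Omega(Z)^2\le\omega^2+r^2\le(1+\pi/2)\,\omega^2.$$
By convexity, $\langle Z,\beta-M\rangle\le\Omega(Z)(r\vee|\beta-M|)/r$. The Cauchy–Schwarz inequality gives
$$\mathbb E\langle Z,\beta-M\rangle\le\sqrt{2+\pi}\,\omega\le W/4.$$
Hence $\mathbb E\langle Z,M\rangle\ge W/4$.

The map $g(\beta)=\mathbb E_\beta M$ is continuously differentiable, with Jacobian $\sum_i\mathbb E_\beta[(M-\beta)S_i^\top]$. Indeed, $M$ is bounded and the density is smooth in $\beta$. The gradient of the density is continuous in $L^1$, by the information bound and the theorems of Scheffé and Vitali.

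Apply Stein's lemma to the Lipschitz map $z\mapsto g(\Pi(\beta_0+sz))$. This gives
$$\sum_i\mathbb E\mathcal A_i=\mathbb E\langle Z,M\rangle/s\ge D/4.\tag{7.10}$$

**Step 3: upper bounding the attack.** Given $Z$, the scores are independent and centered, with covariance at most $B^2I$. By the Cauchy–Schwarz inequality and (7.9),
$$\sum_i\mathbb E\mathcal A_i\le B\sqrt{nD\mathcal R}.$$
Together with (7.10), this gives $\mathcal R\ge D/(16B^2n)$.

Now let $M'$ be the output after record $i$ is replaced by an independent copy, and put $\mathcal A_i'=\langle M'-\beta,JS_i\rangle$. Given $Z$, the output $M'$ is independent of $S_i$. So $\mathbb E\mathcal A_i'=0$ and $\mathbb E|\mathcal A_i'|\le B\sqrt{\mathcal R}$.

Given $Z$ and all the records, both attacks are bounded in magnitude by $\Delta|JS_i|$. Integrating the privacy inequality over the tails of their positive and negative parts yields
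$$\mathbb E\mathcal A_i\le\mathbb E\mathcal A_i'+(e^\varepsilon-1)\mathbb E|\mathcal A_i'|+2\delta\Delta\,\mathbb E|JS_i|\le2\varepsilon B\sqrt{\mathcal R}+2\delta\Delta B\sqrt D.$$
Since $\Delta\le2R$ and $D\ge1/(2\pi)$, the condition on $\delta$ gives $2n\delta\Delta B\sqrt D\le D/8$. Sum over $i$ and use (7.10) to obtain $2n\varepsilon B\sqrt{\mathcal R}\ge D/8$. This is the second bound. ∎

## References

1. J. Abernethy, C. Lee, A. Sinha and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.
2. P. Alquier, V. Cottet and G. Lecué. Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. *Ann. Statist.*, 2019.
3. D. Amelunxen, M. Lotz, M. McCoy and J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, 2014.
4. H. Asi, J. Ullman and L. Zakynthinou. From robustness to privacy and back. *ICML*, 2023.
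5. P. Bellec. Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.*, 2018.
6. M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.
7. G. Brown, J. Hayase, S. Hopkins, W. Kong, X. Liu, S. Oh, J. Perdomo and A. Smith. Insufficient statistics perturbation: stable estimators for private least squares. *COLT*, 2024.
8. G. Brown, S. Hopkins and A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. *COLT*, 2023.
9. M. Bun, G. Kamath, T. Steinke and Z. S. Wu. Private hypothesis selection. *NeurIPS*, 2019.
10. M. Bun, J. Ullman and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.
11. T. T. Cai, Y. Wang and L. Zhang. The cost of privacy in generalized linear models: algorithms and minimax lower bounds. arXiv:2011.03900, 2020.
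12. V. Chandrasekaran, B. Recht, P. Parrilo and A. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 2012.
13. S. Chatterjee. A new perspective on least squares under convex constraint. *Ann. Statist.*, 2014.
14. H. Chen, D. N. Sridharan and D. Steurer. Pure privacy for structured problems in polynomial time. arXiv:2612.34609, 2026.
15. C. Dwork and J. Lei. Differential privacy and robust statistics. *STOC*, 2009.
16. C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.
17. M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
18. J. Gu and T. T. Cai. Learning sparse support under differential privacy: adaptive algorithms and minimax limits. arXiv:2610.05867, 2026.
19. S. Hopkins, G. Kamath, M. Majid and S. Narayanan. Robustness implies privacy in statistical estimation. *STOC*, 2023.
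20. T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.
21. D. Kifer, A. Smith and A. Thakurta. Private convex empirical risk minimization and high-dimensional regression. *COLT*, 2012.
22. R. Kuditipudi, J. Duchi and S. Haque. A pretty fast algorithm for adaptive private mean estimation. *COLT*, 2023.
23. M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
24. S. Neel, A. Roth, G. Vietri and Z. S. Wu. Oracle efficient private non-convex optimization. *ICML*, 2020.
25. S. Negahban, P. Ravikumar, M. Wainwright and B. Yu. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.*, 2012.
26. A. Nikolov, K. Talwar and L. Zhang. The geometry of differential privacy: the sparse and approximate cases. *STOC*, 2013.
27. Y. Plan and R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. *IEEE Trans. Inform. Theory*, 2013.
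28. K. Talwar, A. Thakurta and L. Zhang. Private empirical risk minimization beyond the worst case: the effect of the constraint set geometry. arXiv:1411.5417, 2014.
29. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
30. M. Zha. Near-optimal differentially private low-rank trace regression with guaranteed private initialization. arXiv:2403.15999, 2024.

## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 1

Let $\phi(y)=e^y/(1+e^y)$. Let $\mu(u)\in(0,1)$ be the mean of $\phi(y)$ when the linear predictor equals $u$. Its derivative
$$\mu'(u)=\mathrm{Cov}_u(\phi(y),y)/c(\sigma)$$
is continuous and positive. The loss
$$\ell(u,y)=\int_0^u\mu(t)\,dt-\phi(y)u$$
is therefore convex and satisfies (G1).

Put $u=x^\top\beta$ and $u^*=x^\top\beta^*$. The conditional excess loss is $\int_{u^*}^u(\mu(t)-\mu(u^*))\,dt\ge0$. When $|u|,|u^*|\le H$, it is at least $\frac12(u-u^*)^2\min_{[-H,H]}\mu'$.

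By (D1) and the Cauchy–Schwarz inequality,
$$\mathbb E\big[(u-u^*)^2\,\mathbf 1\{|u|\vee|u^*|>H\}\big]\le CK^2e^{-H^2/(2K^2R^2)}|\beta-\beta^*|^2.$$
Choose $H$ so that the right side is at most $\lambda_0|\beta-\beta^*|^2/2$. Then (G2) holds with $\alpha=\frac{\lambda_0}4\min_{[-H,H]}\mu'$. ∎

### A.2 Proof of Lemma 3

The smallest offsets in (3.1) for $f=x^\top\beta$ and $\lambda=1$ are
$$a_j(x,c)=\sup_\beta\{|x^\top\beta-c|-g_j(\beta)\}=\max_\pm\{V_F(\tau Z_j)-V_F(\tau Z_j\pm x)\mp c\}\ge0.$$
Let $\Phi(x)=\min_c\|a(x,c)\|_m$. This function is convex and $\Phi(0)=0$. A value $\lambda$ is admissible in Definition 3 exactly when $\Phi(x/\lambda)\le\Gamma$.

With $3m$ oracle calls and one minimization of a piecewise quadratic function of $c$, we compute $\Phi(x/\lambda)$ to within $\rho/10\le\rho\Gamma/10$. If the computed value is at most $\Gamma$, convexity gives $N_F(x)\le(1+\rho/10)\lambda$. Otherwise it gives $N_F(x)\ge(1-\rho/10)\lambda$.

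Bisect $\log\lambda$ between $\lambda=\rho/(2b)$ and $\lambda=RA\vee\rho/(2b)$, until the endpoints have ratio at most $e^{\rho/2}$. This takes $O(\log(kT))$ steps. Return $b(1+\rho/10)/\rho$ times the upper endpoint. ∎

### A.3 Proof of Lemma 5

Part (a) is immediate from the definition.

For (b), split $\beta-\beta^*$ at $\beta^\circ$ and use $r\vee|\beta-\beta^\circ|\le2(r\vee|\beta-\beta^*|)$. This gives
$$\xi_r(z)\le2\xi_r^\circ(z)+|\langle z,\beta^\circ-\beta^*\rangle|/r,$$
where $\xi_r^\circ$ is defined at $\beta^\circ$. The last term has mean at most $1$.

For (c), combine the hypothesis with $\langle z,h\rangle\le\lambda\|h\|+\mathrm{dist}(z,\lambda B_*)|h|$, and divide by $r\vee|h|$. ∎

### A.4 Proof of Lemma 6

Let $\mathcal T=\{\sqrt D\,h/\chi:\beta\in\Theta\}$. By (7.5), this set lies in the unit ball and satisfies $\sup_{v\in\mathcal T}\langle z,v\rangle\le\sqrt D+\xi(z)$. It also contains $0$. Hence
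$$\mathbb E\sup_{v\in\mathcal T}|\langle Z,v\rangle|\le4\sqrt D.$$
By Fact 3 and a union bound, with probability at least $1-2/n$,
$$|\ell_i(\beta)-\ell_i(\beta^*)|\le|x_i^\top h|\le CK\sqrt{\log n}\;\chi\qquad\text{for all }i,\beta.\tag{A.1}$$

Let $\mathcal E(\beta)$ be the sum $\sum_i(\ell_i(\beta)-\ell_i(\beta^*))$ minus its mean. For integers $1\le l\le j$, put
$$\Theta_{j,l}=\{\beta\in\Theta:\chi\le2^j\sqrt D\,r,\ [h]\le2^lr\}.$$
The corresponding vectors $h$ have norm at most $2^lr$, and they satisfy $\mathbb E\sup|\langle Z,h\rangle|\le4\cdot2^jr\sqrt D$.

Apply symmetrization and the contraction inequality [23, Theorem 4.12]. Then apply Fact 3 to the Rademacher sum of the $x_i$, which is sub-Gaussian with constant $CK\sqrt n$. For $q\ge1$ this gives
$$\Big\|\sup_{\Theta_{j,l}}|\mathcal E|\Big\|_{L^q}\le CK\sqrt n\,r\,\big(2^j\sqrt D+2^l\sqrt q\big).$$
Take $q=D+j$ and use Markov's inequality. After multiplication by $e$, these bounds hold for all the suprema simultaneously, except with probability at most $\sum_jje^{-D-j}\le e^{-D}$.

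Given $\beta$, choose the smallest $j,l\ge1$ that satisfy the two defining inequalities. Then $l\le j$ by (7.5). Also,
$$2^l\sqrt j\le2^l\sqrt l+2^l\sqrt{j-l}\le2^{3l/2}+2^j.$$
Hence, with an absolute constant $C$,
$$|\mathcal E(\beta)|\le CK\sqrt n\,\chi+CK\sqrt n\,r\,([h]/r)^{3/2}.$$
Since $\sqrt n\,r\ge1$, Young's inequality bounds the last term by $\frac\alpha2n[h]^2+C'nr^2$, where $C'=C'(\alpha,K)$.

By (G2), the mean of the sum is at least $\alpha n([h]^2-r^2)$. Finally, lowering at most $k$ weights changes the sum by at most $k$ times the bound in (A.1). These estimates give (7.6) with $\tau_0=C_0K(\sqrt n+k\sqrt{\log n})$ and an absolute constant $C_0$. ∎
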